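# A Short Proof that MaxiMin Active Learning Explores Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are expensive, a learner should visit every cluster of the data before it refines any one of them. Karzand and Nowak proved that their MaxiMin active learner does so when the clusters are small and well separated. This paper gives a one-page proof of that theorem under a weaker separation condition. The proof constructs the change in the interpolant directly and bounds it with the triangle inequality, so the nearly singular kernel matrix of the original argument is never estimated. We also give short proofs of their bisection results for two-layer ReLU networks.

## 1 Introduction

An active learner reduces the cost of labeling by choosing which examples to ask about. Two kinds of queries are useful: those that locate a decision boundary, and those that reach a cluster not yet seen [2]. Karzand and Nowak [1] proposed the MaxiMin criterion for interpolating models and proved a guarantee of each kind. Cluster exploration has since been established for a different, graph-based learner [3]. We know of no later proof of the theorems in [1].

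The hardest of those theorems, and our main target, is cluster exploration [1, Theorem 5]. The difficulty is that a candidate may lie arbitrarily close to a labeled point, which makes the enlarged kernel matrix nearly singular. The proof in [1] takes five steps and a separate lemma. It inverts that matrix by blocks, estimates the blocks by Neumann series, and determines the estimated label. It then pairs each candidate with a translate in another cluster and expands the difference of their scores.

Our proof uses one explicit function, which equals 1 at the candidate, vanishes at the nearby labeled point, and stays between 0 and 1 however close the two points are. Up to a small error, the interpolant changes by a multiple of this function. The results are as follows.

- **Cluster exploration.** After normalization, points in labeled clusters score below $3/5$ and centers of unlabeled clusters score above $3/5$. With $M$ clusters and bandwidth $h$, separation $h\ln(90M)$ suffices, in place of $12h\ln(2M)$ (Theorem 2).
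- **Clusters of any radius.** A few more lines remove the bound on the radius (Theorem 3).
- **Bisection.** The other principal claim of [1], consisting of its Theorems 2 and 3 and Corollary 1, follows from closed forms for the two scores (Section 3).

The whole proof of Theorem 2 is Proposition 1 together with Appendix B.1. No result of [1] is assumed.

Several ingredients are known. Proposition 1 is the Newton form of kernel interpolation [4], and its consequence for the estimated label is [1, Proposition 1]. Invertibility of the kernel matrix of well-separated points is standard; see [5, Proposition 2.1.3]. The inequality in (7) appears in the proof of [1, Lemma 2], where it bounds the entries of one matrix block. The simplification comes from applying it at every point of the space and building the update from it. Section 3 streamlines the spline computations of [1, 6], and its count of random and bisecting queries is in the spirit of [7].

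## 2 The Active Learning Criterion

Let $\mathcal L=\{(x_1,y_1),\dots,(x_L,y_L)\}$ be the labeled set, with $y_i=\pm1$, and let $f$ be its minimum norm interpolant. For an unlabeled point $u$ and $\ell=\pm1$, let $f^u_\ell$ be the minimum norm interpolant of $\mathcal L\cup\{(u,\ell)\}$. Let $f^u$ be whichever of $f^u_+$ and $f^u_-$ has smaller norm, with either allowed in a tie. The two scores of [1] are

$$
\mathsf{score}_{\mathcal F}(u)=\|f^u\|,\qquad
\mathsf{score}_{\mathtt D}(u)=\int|f^u-f|^2\,dP_X ,
$$

where $P_X$ is the input distribution. The learner queries an unlabeled point of largest score, breaking ties uniformly at random.

## 3 Bisection with Neural Networks

Consider networks $g(x)=c+\sum_n v_n\max\{0,\omega_nx+b_n\}$ with squared "norm" $\sum_n(v_n^2+\omega_n^2)$ and at least as many units as data points. We keep the conventions of [1]. The two extreme examples are labeled first, the network is constant beyond them, and the linear spline is the chosen minimizer. For $\mathsf{score}_{\mathtt D}$, the distribution $P_X$ is uniform on an interval, which we take to be $[0,1]$.

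**Corollary 1.** *Take $N\ge2$ points in $[0,1]$, at least $N^{-3}$ apart. Suppose their labels form at most $q$ constant runs, each of at least $\gamma N/q$ points, where $0<\gamma\le1$. With either score, and with probability at least $1-1/N$, the training error is zero after $O(\gamma^{-1}q\log N)$ queries.*

This contains [1, Corollary 1], which concerns uniformly distributed points and pieces of length $\Theta(1/q)$. That statement is trivial unless $N\ge Cq\ln N$ for a large constant $C$. In that range, equally spaced points satisfy our hypotheses with constant $\gamma$. Independent uniform points satisfy them with probability $1-O(1/N)$, by a Chernoff bound for the pieces and a union bound over pairs.

The corollary rests on the next theorem. A *gap* is the open interval between two neighboring labeled points. It is *mixed* if their labels differ.

**Theorem 1.** *Let $u$ lie in a gap of length $\Delta$, at distance $a\le\Delta/2$ from the nearer end. If the gap is not mixed, then $\mathsf{score}_{\mathcal F}(u)=\|f\|$ and $\mathsf{score}_{\mathtt D}(u)=0$. If it is mixed, then*

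$$
\mathsf{score}_{\mathcal F}(u)^2=\|f\|^2+\frac8{\Delta-a}-\frac8\Delta,
\qquad
\mathsf{score}_{\mathtt D}(u)=\frac{4a^2}{3\Delta}.
$$

Thus both scores are constant outside the mixed gaps, strictly larger inside them, and strictly increasing toward each midpoint. The midpoint values are $(\|f\|^2+8/\Delta)^{1/2}$ and $\Delta/3$, so the first score prefers short gaps and the second prefers long ones. These are all the assertions of [1, Theorems 2 and 3]. The proofs are in Appendix A.

## 4 Cluster Exploration with Kernels

### 4.1 Kernel Interpolation

Fix $p\ge1$ and $h>0$. On $\mathbb R^d$, put

$$
k(x,z)=e^{-\|x-z\|_p/h},\qquad k_z=k(\cdot,z),\qquad V=\operatorname{span}\{k_{x_1},\dots,k_{x_L}\}.
$$

With $\mathbf K=[k(x_i,x_j)]$, the interpolant and its norm are

$$
f=\sum_i\alpha_ik_{x_i},\qquad \mathbf K\alpha=\mathbf y,\qquad \|f\|^2=\alpha^T\mathbf K\alpha, \tag{1}
$$

and likewise for $f^u_\ell$. When $k$ is positive definite, this is minimum norm interpolation in its reproducing kernel Hilbert space. As in [1], we use (1) for every $p$. Our proofs do not need $k$ to be positive definite.

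### 4.2 Adding One Labeled Point

**Proposition 1.** *Let $\mathbf K$ be invertible. Suppose $w\in\lambda k_u+V$, with $\lambda>0$, vanishes at $x_1,\dots,x_L$ and has $w(u)>0$. Then $f^u_\pm$ are well defined, and*

$$
f^u-f=\pm\bigl(1-|f(u)|\bigr)\,\frac{w}{w(u)} . \tag{2}
$$

*Proof.* The function $f+(\ell-f(u))\,w/w(u)$ interpolates the enlarged data. This works for arbitrary real labels, so the enlarged kernel matrix is invertible and the function is $f^u_\ell$.

The norm in (1) comes from the bilinear form $\langle k_x,k_z\rangle=k(x,z)$, for which $\langle w,k_z\rangle=w(z)$. Hence $w$ is orthogonal to $V$ and $\langle w,w\rangle=\lambda w(u)$. It follows that

$$
\|f^u_\ell\|^2=\|f\|^2+\lambda\,(\ell-f(u))^2/w(u).
$$

The minimizing label is therefore the one nearest to $f(u)$, which gives (2). ∎

### 4.3 Properties of the Data-Based Score on Clustered Data

Let $B_1,\dots,B_M$ be $\ell_p$ balls with radius $r$ and centers $c_1,\dots,c_M$. Put

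$$
\mathcal S=\bigcup_iB_i,\qquad D=\min_{i\ne j}\|c_i-c_j\|_p-2r .
$$

Suppose $L<M$ and $x_i\in B_i$ for $i\le L$, with arbitrary labels. Every other point of $\mathcal S$ is a candidate, and the learner uses $\mathsf{score}_{\mathtt D}$.

**Theorem 2 (Cluster exploration).** *Let $P_X(B_i)=1/M$ for all $i$. If $r\le h/3$ and $D\ge h\ln(90M)$, then the next query lies in a ball containing no labeled point.*

Theorem 5 of [1] assumes $r<h/3$ and $D\ge12h\ln(2M)$. It takes $P_X$ uniform on $\mathcal S$, an assumption made explicit in its proof. Since $(2M)^{12}\ge90M$, it is a special case of Theorem 2, which also allows any distribution inside each ball.

For the uniform distribution, the radius need not be small.

**Theorem 3 (Clusters of any radius).** *Let $P_X$ be uniform on $\mathcal S$. If $D\ge4r+h\ln(30M)$, then the next query lies in a ball containing no labeled point.*

Consequently, whenever $D>4r$, every sufficiently small bandwidth makes the first $M$ queries visit all $M$ clusters. The corresponding condition in [1] is $D>36r\ln(2M)$. Both theorems are proved in Appendix B.

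## 5 Conclusion and Future Work

A query changes the interpolant by a bump that is essentially confined to one cluster. The bump has height about 1 in an unlabeled cluster, and about $1-k(u,x_j)$ in a cluster containing the labeled point $x_j$. This accounts for cluster exploration.

We have not revisited the one-dimensional kernel results of [1], or its Theorem 4 on the first query among balls of unequal radii. We also do not know the smallest constant that can replace 4 in Theorem 3.

## References

[1] M. Karzand and R. D. Nowak, "MaxiMin active learning in overparameterized model classes," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, pp. 167–177, 2020. Numbering follows arXiv:1905.12782.

[2] S. Dasgupta, "Two faces of active learning," *Theoret. Comput. Sci.*, vol. 412, pp. 1767–1781, 2011.

[3] K. Miller and J. Calder, "Poisson reweighted Laplacian uncertainty sampling for graph-based active learning," arXiv:2210.15786, 2022.

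[4] S. Müller and R. Schaback, "A Newton basis for kernel spaces," *J. Approx. Theory*, 2009, doi:10.1016/j.jat.2008.10.014.

[5] T. Leinster, "The magnitude of metric spaces," *Doc. Math.*, vol. 18, 2013. arXiv:1012.5857.

[6] P. Savarese, I. Evron, D. Soudry, and N. Srebro, "How do infinite width bounded norm networks look in function space?" in *Proc. COLT*, 2019. arXiv:1902.05040.

[7] G. Dasarathy, R. Nowak, and X. Zhu, "S²: An efficient graph based active learning algorithm with application to nonparametric classification," in *Proc. COLT*, 2015.

## Appendix A: Neural Networks in One Dimension

### A.1 Proof of Theorem 1

We first show that the linear spline is a minimizer and that

$$
\|f\|^2=\sum_{\text{mixed gaps }G}\frac{8}{|G|}. \tag{3}
$$

Unit $n$ contributes a slope jump of size $|v_n\omega_n|\le(v_n^2+\omega_n^2)/2$. So the squared norm is at least twice the total variation of the slope. In each mixed gap $G$, an interpolant has somewhere a slope of magnitude at least $2/|G|$, with the sign of the right-hand label. These signs alternate, and the slope is zero at both ends of the line. The total variation is therefore at least $\sum_G4/|G|$. The spline attains both bounds, using one unit per knot with $|v_n|=\omega_n$. This proves (3).

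If $u$ lies in a gap that is not mixed, the common label leaves $f$ unchanged and the other label increases (3). Hence $f^u=f$.

If the gap is mixed, labeling $u$ replaces it in (3) by a gap of length $a$ or $\Delta-a$. The second choice is at least as cheap, and it gives $u$ the label of the nearer end. This yields $\mathsf{score}_{\mathcal F}$. Then $|f^u-f|$ is a tent of base $\Delta$ and height $2a/\Delta$, whose square has integral $(\Delta/3)(2a/\Delta)^2$. ∎

### A.2 Proof of Corollary 1

Call a mixed gap *active* if it contains an unlabeled example. By Theorem 1, if an active gap exists, the learner queries an example nearest the midpoint of such a gap. Otherwise all scores tie and the query is uniformly random.

*Bisecting queries.* Place a threshold strictly between each two consecutive runs. Charge each bisecting query to a threshold in its gap. We claim that two charges either shrink the gap around that threshold by a factor $2/3$ or leave it without examples.

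Rescale the gap to $(0,1)$ and assume by symmetry that the first charged query is $u\le1/2$. The new gap has length at most $2/3$ unless it is $(u,1)$ with $u<1/3$. In that case all its examples lie beyond $2/3$, because $u$ was nearest to $1/2$. While the left end remains $u$, the midpoint is below $2/3$, so a charged query takes the leftmost example. After the second charge, the gap therefore has no examples or lies in $(2/3,1)$. This proves the claim.

Gaps have length at least $N^{-3}$, so there are $O(q\log N)$ bisecting queries in total.

*Random queries.* A random query hits a given run that has no labeled point with probability at least $\gamma/q$. After $\lceil(2q/\gamma)\ln N\rceil$ random queries, a given run is still unlabeled with probability at most $N^{-2}$. So all runs are labeled with probability at least $1-1/N$.

Once every run has a label and no gap is active, each unlabeled example lies between two labeled points of its own run. From then on $f$ classifies every example correctly. ∎

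## Appendix B: Kernels with Clustered Data

### B.1 Proof of Theorem 2

The case $L=0$ is trivial, so assume $L\ge1$. Put $\varepsilon=e^{-D/h}$ and $\delta=3M\varepsilon\le1/30$. Points in different balls have kernel value at most $\varepsilon$.

**Step 1: Interpolants are local.** The matrix $\mathbf K$ has unit diagonal and off-diagonal row sums at most $M\varepsilon\le1/2$. Thus $\|\mathbf K\alpha\|_\infty\ge\|\alpha\|_\infty/2$, and $\mathbf K$ is invertible. If $g=\sum_i\alpha_ik_{x_i}$ satisfies $|g(x_i)|\le m$ for all $i$, then $|\alpha_i|\le2m$, and

$$
|g|\le\delta m\quad\text{on }B_j\text{ for }j>L, \tag{4}
$$

$$
|g-g(x_j)k_{x_j}|=\Bigl|\sum_{i\ne j}\alpha_i\bigl[k_{x_i}-k(x_i,x_j)k_{x_j}\bigr]\Bigr|\le\delta m\quad\text{on }B_j\text{ for }j\le L. \tag{5}
$$

In (5), each bracket is a difference of two numbers in $[0,\varepsilon]$. In particular, $|g|\le2m$ on $\mathcal S$.

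**Step 2: The update is a bump.** Let $u\in B_j$ be a candidate. If $j>L$, put $t=0$ and $\varphi=k_u$. If $j\le L$, put

$$
t=k(u,x_j)<1,\qquad \varphi=\frac{k_u-t\,k_{x_j}}{1-t^2}, \tag{6}
$$

so that $\varphi(x_j)=0$. Here the triangle inequality gives $k_u\ge t\,k_{x_j}\ge t^2k_u$. In both cases, therefore,

$$
\varphi(u)=1,\qquad 0\le\varphi\le k_u , \tag{7}
$$

and $0\le\varphi(x_i)\le\varepsilon$ for every $i\le L$.

Let $g\in V$ agree with $\varphi$ at the labeled points, and set $w=\varphi-g$. Step 1 gives $|g|\le2\varepsilon$ on $\mathcal S$. Since $\varphi\le\varepsilon$ on the other balls,

$$
|w-\varphi\mathbf 1_{B_j}|\le3\varepsilon\quad\text{on }\mathcal S. \tag{8}
$$

In particular $w(u)>0$, so Proposition 1 applies to $w$.

**Step 3: Comparing scores.** Put $s(u)=(M\,\mathsf{score}_{\mathtt D}(u))^{1/2}$, the norm of $f^u-f$ in $L^2(MP_X)$. The measure $MP_X$ gives each ball mass 1. Let $\rho$ be the root mean square of $\varphi$ over $B_j$ for this measure. We estimate the three factors in (2):

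- $|f(u)|$ is within $\delta$ of $t$, by (4) and (5) with $g=f$ and $m=1$.
- The $L^2(MP_X)$ norm of $w$ is within $3\varepsilon\sqrt M\le\delta$ of $\rho$, by (8).
- $w(u)$ is within $\delta$ of 1, by (8).

Hence

$$
s(u)\le\frac{(1-t+\delta)(\rho+\delta)}{1-\delta}\ \ \text{ if }j\le L,
\qquad
s(u)\ge\frac{(1-\delta)(\rho-\delta)}{1+\delta}\ \ \text{ if }j>L. \tag{9}
$$

For $u$ in a labeled ball, $t\ge e^{-2/3}>1/2$ and $\rho\le1$. At the center $c_M$ of the unlabeled ball $B_M$, we have $\rho\ge e^{-1/3}>7/10$. With $\delta\le1/30$, this gives

$$
s(u)\le\frac{16}{30}\cdot\frac{31}{29}<\frac35<\frac{29}{31}\cdot\frac{20}{30}\le s(c_M).
$$

So no point of a labeled ball maximizes the score. ∎

### B.2 Proof of Theorem 3

Put $\tau=e^{-2r/h}$ and $\eta=\tau/10$. The hypothesis says $\delta\le\eta\tau$. The derivation of (9) used only equal masses and $\delta<1$, so (9) still holds.

Let $u\in B_j$ be a candidate with $j\le L$, and let $v=u+c_M-c_j\in B_M$. By uniformity, $k_u$ on $B_j$ and $k_v$ on $B_M$ have the same root mean square $\rho_0\ge\tau$. For $u$ we have $t\ge\tau$ and, by (7), $\rho\le\rho_0$. For $v$ we have $\rho=\rho_0$. Since $\delta\le\eta$ and $\delta\le\eta\rho_0$, the bounds (9) give $s(v)>0$ and

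$$
\frac{s(u)}{s(v)}\le\frac{(1-9\eta)(1+\eta)^2}{(1-\eta)^3}\le\frac{1-9\eta}{(1-\eta)^5}\le\frac{1-9\eta}{1-5\eta}<1 .
$$

So $u$ does not maximize the score. ∎
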